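# Adversarial Vulnerability due to Preconditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Slow convergence along low-variance directions has been proposed as a cause of adversarial vulnerability, and second-order optimization as the remedy. We prove that this remedy has a price in samples.

Consider any learner that commutes with invertible linear maps of its input. Examples are Newton's method, undamped K-FAC and training on whitened data, started from zero or from a whitened random initialization. On every regular distribution with second moment $\Sigma$, such a learner needs roughly $\epsilon^2\operatorname{tr}\Sigma^{-1}$ samples before it does noticeably better than a constant classifier under $\ell_2$ attacks of size $\epsilon$. The architecture, loss and training time are arbitrary. For a fixed preconditioner $P$ the requirement becomes $\epsilon^2\operatorname{tr}(P\Sigma P)$, and a single gradient step attains it.

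If the data have $g$ off-manifold directions, lowering the condition number from $\kappa$ to $\kappa_P$ therefore forces $n\kappa_P^2\gtrsim g\kappa$. The inverse square root is the strongest power of $\Sigma$ whose cost does not grow with $\kappa$. We also determine the order of the robust radius of analytic networks after finitely many damped K-FAC steps from a general initialization, and recover the same trade-off.

## 1 Introduction

Accurate classifiers can often be fooled by very small changes to their input (Szegedy et al., 2013). A leading explanation is that the data lie near a low-dimensional set, and training does little to control the classifier in the remaining directions.

Haldar et al. (2024b) turned this explanation into a statement about optimization. They call high-variance features *on-manifold* and low-variance features *off-manifold*. When the classes overlap on the manifold, gradient descent has to use the off-manifold features, and the variance ratio $\kappa$ slows it down. They attribute vulnerability to this lack of convergence and recommend second-order methods, whose behavior does not depend on $\kappa$. Their theorems concern convergence rates, so the main question remains open: *can clean training become robust by becoming insensitive to conditioning?*

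Newton's method is insensitive to conditioning because it behaves identically in every linear coordinate system. An attack budget, however, is measured in one particular coordinate system. An invariant learner can recover that system only from its sample. We show that it must do so very precisely, and that $\kappa$ reappears in the sample size. Two examples illustrate the effect.

**Example 1.** Let $x_1\sim N(3y,1)$ and $x_2\sim N(0,\sigma^2)$, with $\sigma$ small. Starting from zero, one gradient step on the logistic loss puts a weight of order $\sigma/\sqrt n$ on $x_2$. One Newton step puts a weight of order $1/(\sigma\sqrt n)$ on it. The two classifiers have almost the same clean accuracy, but a perturbation of order $\sigma\sqrt n$ defeats the second.

**Example 2.** For the same data, consider the shear $(x_1,x_2)\mapsto(x_1+6x_2/\epsilon,\,x_2)$. It moves a typical point by about $\sigma/\epsilon$, so it cannot be detected from $n\ll\epsilon^2/\sigma^2$ samples. Yet it sends $(-3,\epsilon)$, a perturbed negative input, to $(3,\epsilon)$, a perturbed positive input.

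The first example might suggest using a richer model or training for longer. The second suggests that neither can help, and our main results confirm this.

**Theorem 1.1 (Informal version of Theorem 4.1).** *On every regular distribution, a learner that commutes with invertible linear maps needs $n\gtrsim\epsilon^2\operatorname{tr}\Sigma^{-1}$ samples for nontrivial robust accuracy, up to the two largest terms of the trace.*

**Theorem 1.2 (Informal version of Theorem 4.2, Proposition 4.3 and Corollary 4.4).** *Training in coordinates with condition number $\kappa_P$ requires $n\gtrsim g\kappa/\kappa_P^2$ samples for nontrivial robust accuracy, once this quantity exceeds a constant times the squared dimension. The bound is attained.*

**Theorem 1.3 (Informal version of Theorem 5.1).** *Let the data be inseparable on the manifold, with off-manifold variance $\sigma^2$. After a fixed number of K-FAC steps with damping $\lambda$, the robust radius of a nondegenerate analytic network has order $\min\{1,\ (\sigma+\lambda/\sigma)\sqrt{n/g}\}$.*

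## 2 Related Works

**Vulnerability in off-manifold directions.** Tanay and Griffin (2016) observed that a linear boundary becomes vulnerable when it tilts along low-variance directions, as in Example 1. Ilyas et al. (2019) related the vulnerability of Gaussian maximum likelihood to the mismatch between the Euclidean and Mahalanobis metrics. Melamed et al. (2023) and Haldar et al. (2024a) treat two-layer networks. Rabinovich and Weiss (2026) treat any architecture with a linear first layer, for data lying exactly in a subspace. Their vulnerability is inherited from the random initialization. Ours occurs for full-rank data and persists at zero initialization.

**Second-order methods and generalization.** Martens and Grosse (2015) introduced K-FAC and established its invariance. Kerekes et al. (2021) noted that invariance prevents natural gradient from selecting an $\ell_p$ maximum-margin solution. Amari et al. (2021) studied the clean risk of preconditioned regression. Wadia et al. (2021) showed that whitening discards information needed for generalization, and expect the effect to be minimal when the sample size greatly exceeds the dimension. For robust accuracy we show that it persists up to a sample size that grows without bound in $\kappa$.

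**Lower bounds.** Schmidt et al. (2018) and Dan et al. (2020) bound the robust sample complexity of all learners on Gaussian mixtures. Deriving a lower bound from a symmetry of the learner goes back at least to Ng (2004); see also Li et al. (2021) and Abbe and Boix-Adserà (2022). Those works concern clean error and compact groups. We combine their idea with the Bayesian viewpoint of Schmidt et al., the coupling of classes in Bhagoji et al. (2019), and a shift argument in the style of Ziv and Zakai (1969).

We know of no earlier lower bound that connects the conditioning of a training method to its robust sample complexity, independently of the architecture.

## 3 Problem Setup

This section defines the data, the learners and the quantities that appear in Section 4.2.

### 3.1 Notation

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|v\|_M^2=v^\top Mv$. For $M\succeq0$, $\operatorname{tr}_kM$ is the sum of all but the $k$ largest eigenvalues. We write $\mathrm{TV}$ for the total variation distance between the laws of two random objects. Subscripts $\parallel$ and $\perp$ mark on-manifold and off-manifold components.

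### 3.2 Assumptions on the Data

Let $(x,y)\in\mathbb R^D\times\{\pm1\}$, with both labels possible. Put $\pi_*=\max_y\mathbb P(y)$ and assume $\Sigma=\mathbb Exx^\top\succ0$. The extreme eigenvalues of $\Sigma$ are $\sigma_{\max}^2$ and $\sigma_{\min}^2$, and their ratio is $\kappa$. The sample $S$ consists of $n$ independent pairs, and $AS$ is obtained by replacing each $x_i$ with $Ax_i$.

Write $[v]=\|v\|_{\Sigma^{-1}}$. Let $\|M\|_\star$ be the nuclear norm of $\Sigma^{-1/2}M\Sigma^{1/2}$, so that $\|ub^\top\|_\star=[u]\,\|b\|_\Sigma$. The bounds involve two further numbers.

**Class distance.** Let $\Delta$ be the minimum of $\mathbb E\big([x'-x]\big)$ over couplings $(x,x')$ of the two class-conditional laws.

**Sensitivity.** Let $\Lambda_n\in[0,\infty]$ be the least number such that
$$\mathrm{TV}(S,e^MS)\le\Lambda_n\|M\|_\star\qquad\text{for all traceless }M.$$

Neither $\Delta$ nor $\Lambda_n$ changes under an invertible linear map of the data. In particular, both stay fixed when the off-manifold coordinates are shrunk and $\kappa\to\infty$.

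**Lemma 3.1.** *(a) Call the distribution $J$-regular if the classes have $C^1$ densities $p_y$ and*
$$\mathbb E\big((u^\top\nabla\log p_y(x))^2(b^\top x)^2\big)\le J[u]^2\|b\|_\Sigma^2\qquad\text{for all }u,b.$$
*In that case $\Lambda_n\le\frac12\sqrt{nJ}$.*

*Now suppose the classes have means $\mu_y$ and a common covariance $\Sigma_0\succ0$. Put $\beta=1+\mathbb E\|\mu_y\|^2_{\Sigma_0^{-1}}$.*

*(b) Gaussian classes are $3\beta$-regular.*

*(c) Classes that are uniform on axis-parallel boxes have $\Lambda_n\le n\sqrt{D\beta}$.*

*In (b) and (c), $\Delta\le2$ if the labels are equally likely.*

Case (c) contains the data model of Haldar et al. (2024b).

### 3.3 Models

A *learner* is a possibly randomized map from $S$ to a classifier $h_S:\mathbb R^D\to\{\pm1\}$. Its expected robust accuracy is
$$\mathrm{Acc}_{\epsilon,q}=\mathbb P\big(h_S(x+\delta)=y\text{ for all }\|\delta\|_q\le\epsilon\big).$$
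The probability is over the sample, the learner's randomness and an independent test pair. We assume that events of this kind are measurable. A constant classifier achieves $\pi_*$.

A learner *commutes with* $A$ if $h_{AS}\circ A$ has the same law as $h_S$ for every fixed $S$. We study two classes.

- An **invariant** learner commutes with every invertible $A$.
- A **$P$-isotropic** learner, for a fixed $P\succ0$, commutes with every $A$ such that $A^\top PA=P$.

The scale of $P$ plays no role in this definition. We normalize the largest eigenvalue of $P^{1/2}\Sigma P^{1/2}$ to be one, and write $\kappa_P$ for the condition number of that matrix.

#### 3.3.1 Networks with a dense first layer

Let $f(x)=F(Wx,\theta)$, with $F$ arbitrary, and train the first layer by
$$W^{(t+1)}=c_tW^{(t)}-\sum_iv_{t,i}\,x_i^\top P,\qquad\text{rows of }W^{(0)}\text{ i.i.d. }N(0,\tau^2P),\quad\tau\ge0.\tag{1}$$
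The scalars $c_t$, the vectors $v_{t,i}$, the updates of $\theta$ and the stopping time may depend in any way on the labels, on independent random bits, and on the pre-activations $W^{(t')}x_i$ for $t'\le t$. This allows any loss, minibatching, momentum, normalization layers and early stopping.

For fixed $P$, rule (1) includes ordinary training on the inputs $P^{1/2}x$. It is $P$-isotropic. Indeed, if $A^\top PA=P$, the substitution $(x_i,W)\mapsto(Ax_i,WA^{-1})$ preserves the pre-activations, the update and the law of $W^{(0)}$.

Now take $P=\hat\Sigma^{-1}$, where $\hat\Sigma=\frac1n\sum_i x_ix_i^\top$. The same substitution works for every invertible $A$, so the learner is invariant. This covers whitening and undamped K-FAC with the initialization in (1). When $\hat\Sigma$ is singular, we let the learner return a constant.

#### 3.3.2 Other invariant learners

Newton's method for logistic regression, started at zero, is invariant with prescribed step sizes or with a line search on the loss. So is the minimizer, when it is unique as a function, of any objective that sees $W$ only through the training pre-activations. In this last case the optimizer and its initialization are irrelevant.

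## 4 Main Results

### 4.1 Motivation

Fix a positive input $x$ and a negative input $x'=x+u$. Apply a random shear $A_b=I+ub^\top$ to the sample, with $b$ orthogonal to both inputs, and run an invariant learner on the result. Its output $h$ must handle $A_b$ applied to the attack ball around $x$.

Now draw a second shear $A_{b'}$ from the posterior given the sheared sample. It explains the data as well as the first, so the same $h$ must also handle $A_{b'}$ applied to the ball around $x'$. The two sheared balls meet as soon as $(b-b')^\top\delta=1$ for some admissible $\delta$.

A sample of size $n$ determines $b$ only up to a covariance of about $\Sigma^{-1}/n$. The balls therefore meet unless $n\gtrsim\epsilon^2\operatorname{tr}\Sigma^{-1}$. Nothing in this argument depends on the form of $h$. For a $P$-isotropic learner, small rotations in the metric $P$ take the place of shears.

### 4.2 Theorems

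For a subspace $N$, let $d_j(N)=\max\{b_j:b\in N,\ \|b\|_\Sigma\le1\}$. For $q\in[2,\infty]$ with dual exponent $q^*$, define
$$w_q=\inf_{\operatorname{codim}N\le2}\big\|(d_1(N),\dots,d_D(N))\big\|_{q^*}.$$
Ky Fan's principle gives $w_2^2=\operatorname{tr}_2\Sigma^{-1}$. For $N=\mathbb R^D$, the number $1/d_j$ is the root mean square error of predicting coordinate $j$ linearly from the others.

**Theorem 4.1 (Invariant learners).** *For every distribution, every $n$ and every invariant learner,*
$$\mathrm{Acc}_{\epsilon,q}\le\pi_*+\frac{4\Lambda_n\Delta}{\epsilon\,w_q}.$$
*In particular, on a $J$-regular distribution, $\mathrm{Acc}_{\epsilon,2}\ge\pi_*+\eta$ requires*
$$n\ge\frac{\eta^2}{4J\Delta^2}\,\epsilon^2\operatorname{tr}_2\Sigma^{-1}.$$

The bound holds for each fixed distribution, however easy that distribution is for other learners.

**The hypercube model.** Take the model of Haldar et al. (2024b) with equally likely labels and $g>4$ off-manifold coordinates of conditional variance $\sigma_\perp^2$. Appendix A.3 shows that $w_q\ge(g-4)^{1/q^*}/\sigma_\perp$. Hence every invariant learner satisfies
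$$\mathrm{Acc}_{\epsilon,q}\le\frac12+\frac{8n\sqrt{D\beta}}{(g-4)^{1/q^*}}\cdot\frac{\sigma_\perp}{\epsilon}.\tag{2}$$

Shrink the whole off-manifold block, means included, so that the loss has curvature $O(\sigma_\perp^2)$ in every off-manifold direction. Then $\beta$ stays fixed and the classes remain separable, but for each $n$ the right side of (2) tends to $1/2$.

In contrast, by Proposition 4.3 below, one plain gradient step comes arbitrarily close to the $\ell_2$-robust accuracy of the on-manifold mean classifier, with $n$ independent of $\kappa$. In this regime the first-order method is the robust one.

**Theorem 4.2 (Partial preconditioning).** *There is an absolute constant $C$ with the following property. Let $w^2=\operatorname{tr}_4(P\Sigma P)$ and $\eta\in(0,1)$, and suppose that*
$$\epsilon w\ge C\eta^{-4}D(1+\Delta)^2(1+\sigma_{\max}/\epsilon).\tag{3}$$
*Then every $P$-isotropic learner satisfies*
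$$\mathrm{Acc}_{\epsilon,2}\le\pi_*+\eta+\frac{C\Lambda_n\Delta}{\epsilon w}.$$

Condition (3) does not involve $n$. The simplest $P$-isotropic learner gives a matching upper bound on the sample size.

**Proposition 4.3 (One step).** *Let $\theta=P\,\mathbb E(yx)$ and $\hat\theta=P\cdot\frac1n\sum_i y_ix_i$. The learner $\operatorname{sign}(\hat\theta^\top x)$ is $P$-isotropic, and for every $t>0$,*
$$\mathrm{Acc}_{\epsilon,2}\ge\mathbb P\big(y\theta^\top x-\epsilon\|\theta\|>t\big)-\frac{\epsilon\sqrt{\operatorname{tr}(P\Sigma P)}+\sqrt D}{t\sqrt n}.$$

**Corollary 4.4 (Trade-off).** *Suppose the distribution is $J$-regular and $g\ge8$ eigenvalues of $\Sigma$ are at most $2\sigma_{\min}^2$. If a $P$-isotropic learner has $\mathrm{Acc}_{\epsilon,2}\ge\pi_*+2\eta$, then*
$$(n+D^2)\,\kappa_P^2\ge c\,g\kappa,\tag{4}$$
*where $c>0$ depends only on $\eta$, $J$, $\Delta$ and $\epsilon/\sigma_{\max}$.*

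**Sharpness.** Let $x_\parallel\sim N(y\mu,I_d)$ with $\|\mu\|>\epsilon$ fixed and equally likely labels. Let $x_\perp\sim N(0,\sigma^2I_g)$ be independent, with $\sigma\le1$. For any $\kappa_P\ge1$, take
$$P=\operatorname{diag}\big((I_d+\mu\mu^\top)^{-1},\ I_g/(\kappa_P\sigma^2)\big).$$
Then $\theta=\mu/(1+\|\mu\|^2)$ and $\operatorname{tr}(P\Sigma P)\le d+g/(\kappa_P\sigma)^2$. So one step comes within any fixed tolerance of the robust accuracy of $\operatorname{sign}(\mu^\top x_\parallel)$ with $n=O(D+g\kappa/\kappa_P^2)$. The best possible sample size for $P$-isotropic learners is therefore $\Theta(g\kappa/\kappa_P^2)$ whenever this exceeds a large multiple of $D^2$.

**The square-root threshold.** If $P\propto\Sigma^{-\gamma}$ with $\gamma\in[0,1]$, then $\kappa_P=\kappa^{1-\gamma}$.

- For $\gamma\le1/2$, we have $\operatorname{tr}(P\Sigma P)\le D/\sigma_{\max}^2$, so the sampling term in Proposition 4.3 does not depend on $\kappa$.
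- For $\gamma>1/2$, every $P$-isotropic learner needs $n+D^2\gtrsim g\kappa^{2\gamma-1}$.

Theorem 4.1 becomes vacuous as $n\to\infty$, while Haldar et al. (2024b) analyze the population loss. In that limit, any robustness of an invariant learner can be destroyed by a tiny deformation of the data.

**Theorem 4.5 (Unlimited data).** *For any distribution, put $\zeta=(\sigma_{\min}^2D\operatorname{tr}\Sigma)^{1/4}$. There is a random invertible matrix $A$, independent of $x$, with $\mathbb E\|Ax-x\|\le\zeta$ and the following property. Every invariant learner that is trained and tested on the law of $(Ax,y)$ satisfies*
$$\mathbb E_A\,\mathrm{Acc}_{\epsilon,2}\le\pi_*+5\zeta/\epsilon.$$
*This holds for every $n$, and also if the learner receives the law itself.*

## 5 Towards Damped Second-Order Optimization

In practice K-FAC is damped, and its initialization is not matched to the preconditioner. Both features break the symmetry used above. We now show directly that the same trade-off appears.

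Let $f(x)=F(Wx,\theta)$ with $W\in\mathbb R^{m\times D}$. Let $\ell$ be the logistic loss and $\mathbb E_n$ the sample average, and put $v(z,\theta,y)=\nabla_z\ell(yF(z,\theta))$. With $M_t=\mathbb E_n\varphi(W^{(t)}x,\theta^{(t)},y)$, consider
$$\begin{aligned}W^{(t+1)}&=W^{(t)}-\alpha\,\Gamma(M_t)\,\mathbb E_n\big(v(W^{(t)}x,\theta^{(t)},y)\,x^\top\big)(\hat\Sigma+\lambda I)^{-1},\\ \theta^{(t+1)}&=\theta^{(t)}-\alpha\,\Psi(M_t).\end{aligned}\tag{5}$$
Full-batch K-FAC has this form. There, $M_t$ collects the other gradients and Kronecker factors, and $\Gamma$ and $\Psi$ apply the inverses of those factors with a fixed positive damping.

We make four assumptions.

1. **Data.** The law of $(x_\parallel,y)$ is fixed, and $x_\parallel$ is bounded with nonsingular second moment $\Sigma_\parallel$. Also $x_\perp=\sigma\xi$, with $\xi\sim N(0,I_g)$ independent of $(x_\parallel,y)$.
2. **Model.** The maps $F$ and $\varphi$ are real-analytic. The maps $\Gamma$ and $\Psi$ are real-analytic on an open convex set containing the range of $\varphi$, and $\Gamma$ takes invertible values. These maps are fixed, as are $\alpha$, $W_\parallel^{(0)}$, $\theta^{(0)}$ and the number of steps $T\ge1$. The block $W_\perp^{(0)}$ is arbitrary with bounded norm.
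3. **Limit.** As $n\to\infty$, we have $g\ge m$, $g^2/n\to0$, $\sigma^2(g+\log n)\to0$ and $0\le\lambda\to0$. The ratio $s=\sigma^2/(\sigma^2+\lambda)$ has a limit $\bar s$.
4. **On-manifold inseparability.** With $p=\mathbb P(y=1\mid x_\parallel)$ and $\nabla_zF$ evaluated at $(W_\parallel^{(0)}x_\parallel,\theta^{(0)})$,
$$C_0=\mathbb E\big(p(1-p)\,\nabla_zF\,\nabla_zF^\top\big)\succ0.$$

For logistic regression, Assumption 4 says exactly that the classes overlap on the manifold. For a network it also asks that no combination of first-layer units be inactive throughout the overlap.

Let $\bar f$ be the network produced by $T$ steps of (5) on the population law of $(x_\parallel,y)$, with $\lambda=0$.

**Theorem 5.1 (Robust radius under damping).** *Under Assumptions 1–4, the following holds for every step size $\alpha>0$ outside a discrete set. Suppose $\bar f$ takes both signs. Fix $x_\parallel$ with $\bar f(x_\parallel)\ne0$, and draw $x_\perp$ afresh. Then the trained network satisfies $f(x)\to\bar f(x_\parallel)$ in probability, and the $\ell_2$ distance from $x$ to its decision boundary is*
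$$\Theta_{\mathbb P}\Big(\frac1{1+\rho}\Big),\qquad\rho=\frac{\sigma}{\sigma^2+\lambda}\sqrt{\frac gn}.$$
*If $W_\perp^{(0)}=0$ and $\rho\to0$, then also $\|W_\perp^{(T)}\|\to0$ in probability.*

Here $\Theta_{\mathbb P}$ means that the ratio of the two sides and its inverse are bounded in probability.

**Effect of $\lambda$.** The limiting clean predictions do not depend on the damping, but the radius stays bounded away from zero if and only if $\sigma^2+\lambda\gtrsim\sigma\sqrt{g/n}$. Since $\kappa\asymp\sigma^{-2}$ and $\kappa_P\asymp1+\lambda/\sigma^2$, this condition is again $n\kappa_P^2\gtrsim g\kappa$.

For logistic regression with $W^{(0)}=0$ and $\lambda=0$, the learner is invariant and its radius has order $\min\{1,\sigma\sqrt{n/g}\}$. Taking a regular on-manifold law shows that the $\ell_2$ bound of Theorem 4.1 has the correct order.

## 6 Discussion and Conclusion

Preconditioning lets a learner act on low-variance features, and it amplifies the sampling noise in those features at the same time. Within the learner classes of Section 3.3, no choice of architecture, loss or training time removes the resulting vulnerability.

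**Batch normalization.** Batch normalization divides a linear score by its standard deviation on the data. Maximizing the margin of the normalized score is then an invariant problem in the sense of Section 3.3.2. Its solution obeys Theorem 4.1, just as Newton's method does. This is consistent with the vulnerability reported by Galloway et al. (2019) and Haldar et al. (2024b).

**Adversarial training.** A learner escapes Theorem 4.1 only by using the original coordinates in some way. Adversarial training, Euclidean weight decay, PCA and damping all do so. Theorem 5.1 determines how much damping is enough.

**Limitations.** Theorems 4.1 and 4.2 cover all training times, but they apply to rule (1) only with a zero or matched initialization. Theorem 5.1 allows a general initialization, but only a fixed number of steps. We do not cover convolutional first layers, Adam, or classifiers that may abstain.

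Our results therefore do not decide what happens in the convolutional experiments of Haldar et al. (2024b). Those experiments use PGD attacks, which give only an upper bound on robust accuracy; see van den Beemt et al. (2026).

## Appendix A: Proofs

### A.1 Sensitivity

**Proof of Lemma 3.1.** By the singular value decomposition, $M$ is a sum of matrices $ub^\top$ with $\sum[u]\|b\|_\Sigma=\|M\|_\star$. If $M$ is traceless, the flow $e^{tM}$ preserves volume.

(a) Put $\chi=\nabla\log p_y(x)^\top Mx$. Minkowski's inequality gives $\|\chi\|_{L^2}\le\sqrt J\|M\|_\star$. The density of $e^{tM}S$ is $\prod_i\mathbb P(y_i)\,p_{y_i}(e^{-tM}x_i)$. For every $t$, its derivative in $t$ has $L^1$ norm $\mathbb E|\sum_i\chi_i|$. The total mass is constant in $t$, so $\mathbb E\chi=0$. Hence
$$\mathrm{TV}(S,e^MS)\le\tfrac12\mathbb E\Big|\sum_i\chi_i\Big|\le\tfrac12\sqrt{nJ}\,\|M\|_\star.$$

For (b) and (c), note that $\Sigma=\Sigma_0+\mathbb E\mu_y\mu_y^\top\preceq\beta\Sigma_0$. Thus $\|u\|^2_{\Sigma_0^{-1}}\le\beta[u]^2$.

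(b) Every Gaussian variable satisfies $\mathbb EX^4\le3(\mathbb EX^2)^2$. Given $y$, Cauchy–Schwarz bounds the expectation in (a) by $3\|u\|^2_{\Sigma_0^{-1}}\mathbb E((b^\top x)^2\mid y)$. Now average over $y$.

(c) Condition on $y$, and let the box have half-sides $\sqrt3\sigma_j$. The distance $\mathrm{TV}(x,e^Mx)$ is the fraction of the box that the flow has carried outside it at time one. Each such point crosses the boundary. So this fraction is at most the total absolute flux of the field $Mx$ through the boundary, divided by the volume.

For the field $ub^\top x$, that ratio is $\sum_j|u_j|\,\mathbb E_j|b^\top x|/(\sqrt3\sigma_j)$, where $\mathbb E_j$ averages over the two faces normal to coordinate $j$. Passing from the box to these faces preserves the mean and triples one coordinate's variance. The ratio is therefore at most
$$\sqrt D\,\|u\|_{\Sigma_0^{-1}}\,\mathbb E\big((b^\top x)^2\mid y\big)^{1/2}.$$
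Sum over the rank-one terms of $M$, average over $y$, and sum over the $n$ observations.

Finally, in (b) and (c) the classes are translates of each other. For equally likely labels, $\Sigma\succeq\frac14(\mu_+-\mu_-)(\mu_+-\mu_-)^\top$, so $\Delta\le[\mu_+-\mu_-]\le2$. ∎

### A.2 Two Posterior Draws

Let $B(x)$ be the closed attack ball around $x$, and put $a_\pm(x)=\mathbb P(h_S\equiv\pm1\text{ on }B(x))$. Let $\bar a_\pm$ be the average of $a_\pm$ over its class. By symmetry we may assume that the positive class has probability $\pi_*$. Then
$$\mathrm{Acc}=(2\pi_*-1)\bar a_++(1-\pi_*)(\bar a_++\bar a_-).$$
Hence, for any coupling of a positive $x$ with a negative $x'$,
$$\mathrm{Acc}\le\pi_*+\tfrac12\,\mathbb E\big(a_+(x)+a_-(x')-1\big)_+.\tag{6}$$

Suppose the learner commutes with each matrix in a measurable family $\{A_b\}$. Draw $b$ independently of $S$ and put $\tilde S=A_bS$. Then draw $b'$ from the conditional law of $b$ given $\tilde S$, using fresh randomness.

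**Lemma A.1 (Collision).** *For fixed $x$ and $x'$,*
$$a_+(x)+a_-(x')\le1+\mathbb P\big(A_bB(x)\cap A_{b'}B(x')=\emptyset\big).$$

**Proof.** Let $h$ be the learner's output on $\tilde S$. Then $h\circ A_b$ has the law of $h_S$. The pairs $(b,h)$ and $(b',h)$ have the same law, so $h\circ A_{b'}$ also has the law of $h_S$.

The events $\{h\equiv1\text{ on }A_bB(x)\}$ and $\{h\equiv-1\text{ on }A_{b'}B(x')\}$ thus have probabilities $a_+(x)$ and $a_-(x')$. They can occur together only if the two sets are disjoint. ∎

**Lemma A.2 (Anti-concentration).** *Let $b$ be uniform on the ball of radius $R$ in a Euclidean space $(N,|\cdot|_N)$ of dimension at most $D$. Suppose that $\mathrm{TV}(A_cS,A_{c'}S)\le L|c-c'|_N$ on this ball. Let $\phi_1,\dots,\phi_D$ be linear functionals on $N$ with norms $d_j$. For $1\le r<\infty$, assume $w_N=\|(d_j)_j\|_r>0$. Then for every $t>0$,*
$$\mathbb P\big(\|(\phi_j(b-b'))_j\|_r<t\big)\le\frac{8t}{w_N}\Big(L+\frac{\sqrt D}R\Big).$$

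**Proof.** Put $L'=L+\sqrt D/R$, and let $e$ be a unit vector. The volumes $V_k$ of Euclidean unit balls satisfy $V_{k-1}/V_k\le\sqrt k$. So translating our ball by $\tau e$ uncovers at most a fraction $\tau\sqrt D/R$ of it.

Compare the laws of $(b,\tilde S)$ and $(b+\tau e,\tilde S)$. Given a first coordinate $c$ that lies in both balls, the second coordinate has the law of $A_cS$ and of $A_{c-\tau e}S$ respectively. The two joint laws are therefore within $\tau L'$ in total variation.

The variable $b'$ is generated from $\tilde S$ alone. So $X=\langle e,b-b'\rangle_N$ satisfies $\mathrm{TV}(X,X+\tau)\le\tau L'$, and consequently
$$\mathbb P(|X|<\tau)\le\mathbb P(X\le\tau)-\mathbb P(X+2\tau\le\tau)\le2\tau L'.$$

Apply this to $X_j=\phi_j(b-b')/d_j$ for each $j$ with $d_j>0$, and give index $j$ the weight $(d_j/w_N)^r$. These weights sum to one. On the event in the statement, the indices with $|X_j|\ge2t/w_N$ have total weight less than $2^{-r}\le1/2$. The remaining indices then have weight more than $1/2$, whereas their expected weight is at most $4tL'/w_N$. Markov's inequality finishes the proof. ∎

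### A.3 Robust Accuracy Bounds

**Proof of Theorem 4.1.** Assume $w_q>0$ and $\Lambda_n<\infty$, since otherwise the bound is vacuous. Fix $x$ and $x'$, and put $u=x'-x$. Let $N=\{b:b^\top x=b^\top x'=0\}$, with the norm $\|\cdot\|_\Sigma$.

For $b\in N$ we have $b^\top u=0$. So the matrices $A_b=I+ub^\top=e^{ub^\top}$ satisfy $A_bA_c=A_{b+c}$, and
$$\mathrm{TV}(A_cS,A_{c'}S)=\mathrm{TV}(S,A_{c'-c}S)\le\Lambda_n[u]\,\|c-c'\|_\Sigma.$$

If $\|b-b'\|_{q^*}\ge1/\epsilon$, there is a $\delta$ with $\|\delta\|_q\le\epsilon$ and $(b-b')^\top\delta=1$. For this $\delta$,
$$A_b(x+\delta)=x+\delta+u\,b^\top\delta=x'+\delta+u\,b'^\top\delta=A_{b'}(x'+\delta).$$
Apply Lemmas A.1 and A.2 with $\phi_j(b)=b_j$, $r=q^*$ and $t=1/\epsilon$. Letting $R\to\infty$ gives
$$a_+(x)+a_-(x')\le1+\frac{8\Lambda_n[u]}{\epsilon w_q}.$$
Insert this in (6) with an optimal coupling. The sample size bound then follows from Lemma 3.1(a). ∎

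**Proof of (2).** Given $N$ of codimension at most two, let $N'$ consist of the vectors in $N$ that are supported on the off-manifold coordinates and orthogonal to both class means. Then $\dim N'\ge g-4$, and $\|b\|_\Sigma=\sigma_\perp\|b\|$ on $N'$.

Let $\Pi$ be the orthogonal projection onto $N'$. We have $\sigma_\perp d_j(N)\ge\Pi_{jj}^{1/2}$. Since $\Pi_{jj}\le1$ and $q^*\le2$, it follows that $\sum_j(\sigma_\perp d_j)^{q^*}\ge\operatorname{tr}\Pi\ge g-4$. Now use Theorem 4.1 and Lemma 3.1(c). ∎

**Proof of Theorem 4.2.** Write $\langle v,v'\rangle=v^\top Pv'$, with norm $|v|$. The normalization gives $P\Sigma P\preceq P\preceq\Sigma^{-1}$. Hence
$$\|Pv\|_\Sigma\le|v|\le[v],\qquad\|v\|\le\sigma_{\max}[v],\qquad[Mv]\le\|M\|_\star[v].$$

Put $k=10/\eta$ and $U=k(1+\Delta)$, and take $C=12\cdot10^4$. Couple the classes optimally and let $u=x'-x$. The positive class is the more likely one, so $\mathbb E([x]^2)\le2D$. By Markov's inequality, outside an event of probability $3/k$,
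$$[x]\le k\sqrt D,\qquad[u]\le U.$$
Fix such a pair.

*Step 1: the prior.* Let $N=\{b:\langle b,x\rangle=\langle b,x'\rangle=0\}$, with the norm $[\cdot]$. Let $\Pi$ and $\Pi'$ be the Euclidean projections onto $N$ and $\Sigma^{-1/2}N$. For $r=2$, the functionals $\phi_j(b)=(\Pi Pb)_j$ have
$$w_N=\|\Pi P\Sigma^{1/2}\Pi'\|_F.$$
This matrix differs from $P\Sigma^{1/2}$ by a matrix of rank at most four, so the Eckart–Young theorem gives $w_N\ge w$. Also $\|\Pi Pb\|\le w_N[b]$ on $N$.

Draw $b$ uniformly from the ball of radius $R=k\sqrt D/(\epsilon w_N)$ in $N$. Condition (3) gives $UR\le1$.

*Step 2: the rotations.* Let $K_b=(ub^\top-bu^\top)P$ and $A_b=e^{K_b}$. The matrix $K_b$ is traceless and $K_b^\top P+PK_b=0$, so $A_b^\top PA_b=P$. Moreover $\|K_b\|_\star\le2[u][b]$, which is at most $2$ on the ball.

Along a segment $b(t)$ in the ball, Duhamel's formula gives
$$\|A_b^{-1}\dot A_b\|_\star=\Big\|\int_0^1e^{-\tau K_b}K_{\dot b}\,e^{\tau K_b}\,d\tau\Big\|_\star\le2e^4[u][\dot b].$$
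Subdivide the segment. Apply the definition of $\Lambda_n$ to the logarithm of each increment $A_{b(t)}^{-1}A_{b(t')}$, which is traceless, and let the mesh tend to zero. This shows that Lemma A.2 applies with $L=110\Lambda_n[u]$. Therefore
$$\mathbb P\big(\|\Pi P(b-b')\|<2/\epsilon\big)\le\frac{1760\,\Lambda_n[u]}{\epsilon w}+\frac{16}k.\tag{7}$$

*Step 3: the collision.* Outside the event in (7), put
$$\delta=\frac{\Pi P(b-b')}{\|\Pi P(b-b')\|^2}.$$
Then $\delta\in N$, $\|\delta\|\le\epsilon/2$ and $\langle b-b',\delta\rangle=1$. We can therefore define
$$\omega=x+\delta+u\langle b,\delta\rangle=x'+\delta+u\langle b',\delta\rangle.$$
We claim that $\omega\in A_bB(x)$.

Let $c_1=\langle b,\omega\rangle=\langle b,\delta\rangle$ and $c_2=\langle u,\omega\rangle=\langle u,x\rangle+c_1|u|^2$. Then
$$|c_1|\le w_NR\,\epsilon/2=\tfrac12k\sqrt D,\qquad|c_2|\le\tfrac32k\sqrt D\,U^2.$$
Since $\langle b,u\rangle=0$, direct computation gives
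$$K_b\omega=c_1u-c_2b,\qquad K_b^2\omega=-c_1|u|^2b-c_2|b|^2u.$$
Thus $\omega-K_b\omega=x+\delta+c_2b$. Using $UR\le1$, we also get $[K_b^2\omega]\le2Rk\sqrt D\,U^2$.

Expand $e^{-K_b}\omega$ and use $\sum_{j\ge2}2^{j-2}/j!\le2$. This yields
$$[A_b^{-1}\omega-x-\delta]\le|c_2|R+2[K_b^2\omega]\le6Rk\sqrt D\,U^2\le\frac{6k^4D(1+\Delta)^2}{\epsilon w}.$$
By (3), the right side is at most $\epsilon/(2\sigma_{\max})$. Hence $\|A_b^{-1}\omega-x\|\le\epsilon$, as claimed.

The same computation gives $\omega\in A_{b'}B(x')$, because $c_2$ is unchanged and $\langle b',\delta\rangle$ obeys the same bound as $c_1$. Lemma A.1, (6) and (7) now give
$$\mathrm{Acc}_{\epsilon,2}\le\pi_*+\frac{19}{2k}+\frac{880\,\Lambda_n\Delta}{\epsilon w}.\qquad∎$$

**Proof of Proposition 4.3.** The score depends on the inputs only through the products $x_i^\top Px$, so the learner is $P$-isotropic. The error $e=\hat\theta-\theta$ has mean zero and covariance at most $P\Sigma P/n$. Also $\operatorname{tr}(P\Sigma P\Sigma)\le D$. Hence
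$$\mathbb E\big(|e^\top x|+\epsilon\|e\|\big)\le\frac{\sqrt D+\epsilon\sqrt{\operatorname{tr}(P\Sigma P)}}{\sqrt n}.$$
The robust margins of $\hat\theta$ and $\theta$ differ by at most $|e^\top x|+\epsilon\|e\|$. Apply Markov's inequality. ∎

**Proof of Corollary 4.4.** We have
$$P\Sigma P=\Sigma^{-1/2}(\Sigma^{1/2}P\Sigma^{1/2})^2\Sigma^{-1/2}\succeq\kappa_P^{-2}\Sigma^{-1}.$$
It follows that $w^2\ge g\kappa/(4\kappa_P^2\sigma_{\max}^2)$. If (3) fails, then $\epsilon w=O(D)$. If it holds, Theorem 4.2 and Lemma 3.1(a) give $\epsilon w=O(\sqrt n)$. In both cases the constants depend only on the stated quantities, and (4) follows. ∎

**Proof of Theorem 4.5.** Let $e$ be a unit eigenvector of $\Sigma$ for $\sigma_{\min}^2$, and put $\tau=\zeta/(\sigma_{\min}\sqrt D)$. Take $A=I+be^\top$ with $b\sim N(0,\tau^2(I-ee^\top))$. Then $\mathbb E\|Ax-x\|\le\sigma_{\min}\tau\sqrt D=\zeta$.

Move the test input $Ax$ to $x^\circ=(I-ee^\top)x+\frac\epsilon2e$. The perturbation is $\frac\epsilon2e-(e^\top x)(e+b)$. By Markov's inequality, it exceeds the budget with probability at most
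$$2\sigma_{\min}(1+\tau\sqrt D)/\epsilon\le4\zeta/\epsilon.$$

By invariance we may write the learned classifier as $h\circ A^{-1}$, with $h$ independent of $(b,x,y)$. Its prediction at $x^\circ$ is $h(x^\circ-\frac\epsilon2b)$. Given $(x,y)$, the law of $x^\circ-\frac\epsilon2b$ is within total variation distance $\|x\|/(\tau\epsilon)$ of the law of $\frac\epsilon2(e-b)$, which does not depend on $(x,y)$. So the prediction is correct with probability at most
$$\pi_*+\sqrt{\operatorname{tr}\Sigma}/(\tau\epsilon)=\pi_*+\zeta/\epsilon.$$
Adding the two bounds proves the theorem. ∎

### A.4 Damped K-FAC

Bars denote quantities along the population trajectory that defines $\bar f$. In particular $\bar v_t=v(\bar W^{(t)}x_\parallel,\bar\theta^{(t)},y)$. Define
$$r_t=\alpha\bar\Gamma_t\bar v_t+(\bar W^{(t+1)}-\bar W^{(t)})x_\parallel,\qquad H_t=\alpha\bar\Gamma_t\,\mathbb E\nabla_z\bar v_t.$$
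Starting from $\psi_0=0$ and $\Phi_0=I$, put
$$\psi_{t+1}=(I-\bar sH_t)\psi_t+r_t,\qquad\Phi_{t+1}=(I-\bar sH_t)\Phi_t.$$
Each $\psi_t$ is a bounded function of $(x_\parallel,y)$.

**Lemma A.3 (Off-manifold weights).** *For each $t\le T$, we have $(W_\parallel^{(t)},\theta^{(t)})\to(\bar W^{(t)},\bar\theta^{(t)})$ in probability. In operator norm,*
$$W_\perp^{(t)}=\Phi_tW_\perp^{(0)}-\frac\sigma{\sigma^2+\lambda}\,\mathbb E_n(\psi_t\xi^\top)+o_{\mathbb P}(1+\rho).\tag{8}$$

**Proof.** We use four facts.

(i) For a bounded scalar function $\chi(x_\parallel,y)$,
$$\mathbb E_n(\chi\xi)=O_{\mathbb P}(\sqrt{g/n}),\qquad\mathbb E_n(\chi\xi\xi^\top)=(\mathbb E\chi)I+o_{\mathbb P}(1).$$
Both follow from second moments in Frobenius norm and $g^2/n\to0$.

(ii) Gaussian concentration gives $\max_i\|\xi_i\|=O_{\mathbb P}(\sqrt{g+\log n})$.

(iii) For arbitrary vectors $z_i$, Cauchy–Schwarz gives $\|\mathbb E_n(z\xi^\top)\|^2\le\mathbb E_n\|z\|^2\,\|\mathbb E_n\xi\xi^\top\|$.

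(iv) Let $G_n(V,\theta)=\sqrt{n/g}\;\mathbb E_n\big(v(Vx_\parallel,\theta,y)\xi^\top\big)$. On any fixed ball of the finite-dimensional parameters $(V,\theta)$, its Lipschitz constant is $O_{\mathbb P}(1)$. To see this, note that every partial derivative $\partial$, of any order, satisfies $\mathbb E\|\partial G_n\|_F^2=\mathbb E\|\partial v\|^2$, which is bounded on the ball. So every $L^2$-Sobolev norm of $G_n$ is $O_{\mathbb P}(1)$. Apply the Sobolev embedding to the inner product of $G_n$ with an arbitrary matrix of unit Frobenius norm. Its constant does not depend on $g$.

We argue by induction, the case $t=0$ being trivial. By (8) and (i), $\|W_\perp^{(t)}\|=O_{\mathbb P}(1+\rho)$. Since $\sigma\rho\le\sqrt{g/n}$, fact (ii) and Assumption 3 give
$$\max_i\|\sigma W_\perp^{(t)}\xi_i\|=o_{\mathbb P}(1).\tag{9}$$
So $W^{(t)}x_i-\bar W^{(t)}x_{\parallel,i}\to0$ uniformly in $i$, in probability. Write $v_i=v(W^{(t)}x_i,\theta^{(t)},y_i)$. It follows that $M_t\to\bar M_t$, that $\theta^{(t+1)}\to\bar\theta^{(t+1)}$, and that $v_i-\bar v_{t,i}\to0$ uniformly.

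*On-manifold block.* Let $Q=W^{(t+1)}-W^{(t)}$ and $\tilde x=(x_\parallel,\sqrt s\,\xi)$. Equation (5) is equivalent to
$$\big(Q_\parallel,\ \sqrt{\sigma^2+\lambda}\,Q_\perp\big)\Big(\mathbb E_n\tilde x\tilde x^\top+\operatorname{diag}\big(\lambda I,(1-s)I\big)\Big)=-\alpha\Gamma(M_t)\,\mathbb E_n(v\tilde x^\top).$$
By (i), the second factor on the left is $\operatorname{diag}(\Sigma_\parallel,I)+o_{\mathbb P}(1)$. By (i) and (iii), the right side is $(-\alpha\bar\Gamma_t\mathbb E\bar v_tx_\parallel^\top,\ 0)+o_{\mathbb P}(1)$. Hence $Q_\parallel\to\bar W^{(t+1)}-\bar W^{(t)}$.

*Off-manifold block.* The last $g$ columns of the same equation read
$$Q_\perp\big(I+o_{\mathbb P}(1)\big)=-\frac\sigma{\sigma^2+\lambda}\Big(\alpha\Gamma(M_t)\,\mathbb E_n(v\xi^\top)+Q_\parallel\,\mathbb E_n(x_\parallel\xi^\top)\Big).\tag{10}$$
By (9) and Taylor's formula, uniformly in $i$,
$$v_i=v(W_\parallel^{(t)}x_{\parallel,i},\theta^{(t)},y_i)+\big(\nabla_z\bar v_{t,i}+o_{\mathbb P}(1)\big)\,\sigma W_\perp^{(t)}\xi_i.$$
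Multiply by $\xi_i^\top$ and average. Use (iv) for the first term, (i) for each of the $m^2$ entries of $\nabla_z\bar v_t$, and (iii) for the remainder. This gives
$$\mathbb E_n(v\xi^\top)=\mathbb E_n(\bar v_t\xi^\top)+\sigma(\mathbb E\nabla_z\bar v_t)W_\perp^{(t)}+o_{\mathbb P}\big(\sqrt{g/n}+\sigma(1+\rho)\big).$$
Substituting in (10), we obtain
$$Q_\perp=-\frac\sigma{\sigma^2+\lambda}\,\mathbb E_n(r_t\xi^\top)-\bar sH_tW_\perp^{(t)}+o_{\mathbb P}(1+\rho).$$
Adding $W_\perp^{(t)}$ proves (8) at time $t+1$. ∎

**Lemma A.4 (Nondegeneracy).** *The matrix $C(\alpha)=\mathbb E\psi_T\psi_T^\top$ is positive definite for all $\alpha$ outside a discrete set.*

**Proof.** The population trajectory and $C(\alpha)$ are real-analytic in $\alpha\in\mathbb R$. Indeed, they are obtained from analytic maps by finitely many compositions and integrations over a bounded $x_\parallel$.

As $\alpha\to0$, we have $\psi_T=\alpha T(\bar\Gamma_0\bar v_0-Bx_\parallel)+O(\alpha^2)$ uniformly, for a fixed matrix $B$. For the logistic loss, $v(z,\theta,1)-v(z,\theta,-1)=-\nabla_zF$. Hence $\mathbb E\operatorname{Cov}(\bar v_0\mid x_\parallel)=C_0$, and
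$$C(\alpha)\succeq\alpha^2T^2\,\bar\Gamma_0C_0\bar\Gamma_0^\top-O(|\alpha|^3)I.$$
So the analytic function $\det C(\alpha)$ is not identically zero, and its zeros are isolated. ∎

**Proof of Theorem 5.1.** Take $\alpha$ with $C(\alpha)\succ0$, and drop the superscript $(T)$. Lemma A.3 gives $\|W\|=O_{\mathbb P}(1+\rho)$, together with $Wx\to\bar Wx_\parallel$ and $\theta\to\bar\theta$. Therefore $f(x)\to\bar f(x_\parallel)$. The final assertion of the theorem is immediate from (8).

*Lower bound on the radius.* The function $F$ has constant sign on a fixed neighborhood of $(\bar Wx_\parallel,\bar\theta)$. With probability tending to one, the radius is therefore at least a constant divided by $\|W\|$.

*Upper bound on the radius.* Choose $x'_\parallel$ at which $\bar f$ has the opposite sign. With probability tending to one, every $\delta$ satisfying
$$W\delta=W_\parallel(x'_\parallel-x_\parallel)\tag{11}$$
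changes the sign of $f$ at $x$. By passing to subsequences, it suffices to treat two cases.

If $\rho$ is bounded, take $\delta=(x'_\parallel-x_\parallel,0)$.

If $\rho\to\infty$, then (8) gives
$$W_\perp/\rho=-\sqrt{n/g}\;\mathbb E_n(\psi_T\xi^\top)+o_{\mathbb P}(1).$$
Given the on-manifold sample and the labels, the leading term has the law of $\hat C^{1/2}G/\sqrt g$. Here $G$ is a standard Gaussian $m\times g$ matrix and $\hat C=\mathbb E_n\psi_T\psi_T^\top\to C(\alpha)$.

The least singular value of $G/\sqrt g$ is almost surely positive for each $g\ge m$, and it tends to one in probability as $g\to\infty$. Hence, with probability tending to one, $W_\perp$ has a right inverse of norm $O_{\mathbb P}(1/\rho)$. Equation (11) then has a purely off-manifold solution of norm $O_{\mathbb P}(1/\rho)$. ∎
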